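# The Fluctuation of Bandit Learners under Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret balancing selects among bandit learners by comparing their cumulative rewards. We ask whether an adversarial bandit learner can pass this comparison against a copy of itself. Against adaptive adversaries it cannot. For every two-armed learner with regret $B$, an adversary can drive two copies apart by $\Omega(T^{2/3}B^{-1/6})$ in root mean square, which is $T^{7/12}$ at the minimax rate. We also construct a learner with regret $\tilde O(\sqrt T)$ whose copies stay within $\tilde O(T^{5/8})$. For learners with regret $L\ge T^{3/4}$ on every interval, the optimal distance is $\tilde\Theta(T/\sqrt L)$. Adaptivity is essential: against oblivious adversaries, regret and distance can both be $\tilde O(\sqrt{dT\ln N})$ in contextual and linear bandits with $N$ policies.

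## 1 Introduction

Model selection by regret balancing discards a base learner once another has collected much more reward. In stochastic environments this is safe, because all learners with $\sqrt T$ regret collect nearly the same amount. Pacchiano, Dann and Gentile (2022) observed that the argument breaks in adversarial environments, where regret can be negative. Their algorithm Arbe therefore *links* the base learners, giving each one extra actions that imitate the learners above it. They suggest, without proof, that this is needed.

One could hope to design better base learners instead. A learner does not have to avoid negative regret to be comparable. It is enough that its cumulative reward stays close to *some* function of the mean rewards chosen by the environment. We call the distance to the best such function the learner's *fluctuation*, and ask how small it can be.

**A lower bound for all learners.** Against adaptive adversaries, regret $B$ forces fluctuation $\Omega(\sqrt T\,(T/B)^{1/6})$. Any polynomial improvement over linear regret thus forces fluctuation polynomially above $\sqrt T$. In particular, Arbe's test is invalid without links even when both base learners are the same algorithm.

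**Upper bounds.** For a fixed number of arms and any $B\ge\sqrt T$, we achieve regret $\tilde O(B)$ with fluctuation $\tilde O(\sqrt T\,(T/B)^{1/4})$. The same learner attains the optimal trade-off between fluctuation and interval regret. Against oblivious adversaries, we achieve the minimax regret rate with fluctuation of the same order, for general finite policy classes.

For a fixed number of arms, and up to logarithms, the results are as follows.

| Adversary | Requirement | Least fluctuation |
|---|---|---|
| oblivious | regret $\sqrt T$ | $\sqrt T$ |
| adaptive | regret $\sqrt T$ | between $T^{7/12}$ and $T^{5/8}$ |
| adaptive | interval regret $L\in[T^{3/4},T]$ | $T/\sqrt L$ |

We do not determine the exact exponent in the second row.

**Related work.** With full information, follow-the-regularized-leader stays close to the best action's reward on both sides (Gofer and Mansour, 2016; Guzmán et al., 2021), so the problem does not arise. Blum et al. (2018) use this to equalize the performance of separate copies of Hedge. They also show that shifting-regret algorithms fail at that task, a qualitative precedent for our interval-regret bound.

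For bandits, Auer et al. (2002) noted the large variance of Exp3, and Dani and Hayes (2006) showed how an adaptive adversary exploits it. High-probability algorithms control only the upper tail of the regret, and Auer and Chiang (2016) use negative regret deliberately. Simchi-Levi and Wang (2023) trade regret against estimation accuracy, and Wang et al. (2026) trade it against instability of pull counts. Both study stochastic bandits. We know of no earlier fluctuation lower bound above $\sqrt T$ that covers all minimax-rate learners and all benchmarks.

Our adversary builds on the innovations representation of Gaussian processes (Kailath, 1968) and resembles the insider of Kyle (1985). Our algorithms use fixed share (Herbster and Warmuth, 1998), renewal priors in the spirit of Willems (1996), the Prod update (Cesa-Bianchi et al., 2007), and variance bonuses (Auer et al., 2002; Bartlett et al., 2008).

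## 2 Problem Setting and Assumptions

The learner knows a horizon $T\ge2$, a class $\Pi$ of $N\ge2$ policies, and a feedback rate $\rho\in(0,1]$. Round $t$ proceeds as follows.

1. The environment chooses a context and reward distributions on $[0,1]$. Let $\mu_t(\pi)$ be the resulting mean reward of policy $\pi$.
2. The learner follows a policy drawn from a distribution $p_t$, which earns a reward $r_t$.
3. An independent $b_t\sim\mathrm{Bernoulli}(\rho)$ is drawn. The learner observes $b_t$ and $o_t=b_tr_t/\rho$.

We call $\mu=(\mu_t)_{t\le T}$ the *table*. An *oblivious* environment makes all its choices before the game. An *adaptive* one may use past actions and observations. In a $K$-armed bandit, the policies are the arms.

For an interval $I$, write $W_I=\sum_{t\in I}o_t$ and $\mu_I(\pi)=\sum_{t\in I}\mu_t(\pi)$, and let $W_t=W_{[1,t]}$. For $\rho=1$, $W_t$ is the cumulative reward. In general it is the statistic $\widetilde{\mathrm{CRew}}$ that Arbe tests. The regret on $I$ is $\max_\pi\mu_I(\pi)-W_I$. *Regret* refers to the intervals $[1,t]$, and *interval regret* to all intervals.

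**Definition (Fluctuation).** A learner has fluctuation at most $F$ if there is a function $\Psi$, called its benchmark, such that in every adaptive environment
$$\mathbb E\big[(W_T-\Psi(\mu))^2\big]\le F^2. \tag{1}$$

Two copies of such a learner in a common environment differ by at most $2F$ in root mean square. The benchmark is arbitrary and may be tailored to the learner.

**Additional condition.** For general policy classes we use the following property.

**Assumption (Dimension $d\ge1/\rho$).** The class contains an exploration policy $\pi_0$. Whenever $p_t(\pi_0)>0$, the learner can compute unbiased estimates $\hat r_t(\pi)$ of $\mu_t(\pi)$, and numbers $v_t(\pi)$ determined by $p_t$ and the context, such that
$$\mathbb E_t[\hat r_t(\pi)^2]\le v_t(\pi),\qquad \langle p_t,v_t\rangle\le d,\qquad \max\{|\hat r_t(\pi)|,v_t(\pi)\}\le d/p_t(\pi_0).$$
Here $\mathbb E_t$ conditions on the past and on step 1.

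For contextual bandits with $K$ actions, this holds with $d=K/\rho$, uniform $\pi_0$ and importance-weighted estimates. One takes $v_t(\pi)=\rho^{-1}\sum_a\pi(a|x_t)/p_t(a|x_t)$. For linear bandits on a finite subset of $\mathbb R^n$, it holds with $d=n/\rho$, a G-optimal design $\pi_0$ and the usual least-squares estimates. One takes $v_t(\pi)=\rho^{-1}\mathbb E_{a\sim\pi}[a^\top\Sigma_t^{-1}a]$, where $\Sigma_t$ is the second-moment matrix of the action played.

## 3 Adaptive Adversaries Separate Identical Learners

**Theorem 1.** Consider two arms with Bernoulli rewards and any $\rho$. Suppose a learner satisfies (1), where $\Psi$ may also depend on $b=(b_t)_{t\le T}$.

(a) If its expected regret in every oblivious environment is at most $B\in[1,T]$, then $F\ge T^{2/3}B^{-1/6}/240$.

(b) If its expected regret on each interval, in every oblivious environment, is at most $L\in[1,T/40]$, then $F=\Omega(T/\sqrt L)$.

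The proof in Appendix A considers tables that are constant on blocks of length $\ell$. It shows that small fluctuation has two conflicting consequences.

**The learner cannot follow the blocks.** An adversary can correlate future means with past noise while leaving the law of the table unchanged. The learner then sees the observations of a slightly more predictable table. By (1), this changes its expected reward by at most $2F$. A chain of $O(\sqrt\ell)$ such steps leads from a nearly flat table to a blockwise constant one.

**The learner must follow the blocks.** In the first block where the arms differ, the regret bound limits how often the worse arm is sampled. Raising that arm to the level of the better one therefore changes the expected total reward by only $O(F\sqrt B)$. Repeating this block by block shows that the learner must collect nearly the best reward of every block.

**Corollary 2.** Run two copies of a learner as in Arbe, without links or restarts: in each round a fair coin decides which copy acts and receives feedback. Suppose each copy has expected regret at most $B\in[1,T]$ in oblivious two-armed environments. Suppose $\theta\ge0$ satisfies $\mathbb P(W^2_T-W^1_T>\theta)\le1/T$ against every adversary that sees the past coins, actions and rewards. Then
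$$\theta^2+8T\ge T^{4/3}B^{-1/3}/240^2 .$$

An h-stable learner in the sense of Pacchiano et al., run at confidence $1-1/T$, has $B=\tilde O(\sqrt T)$. A valid threshold must then be $\tilde\Omega(T^{7/12})$, whereas Arbe's threshold is $\tilde O(\sqrt T)$. Some asymmetry between the base learners, such as linking, is therefore necessary.

## 4 Learners with Small Fluctuation

### 4.1 Oblivious Adversaries

Put $h=1+\ln T$, $\Lambda=\ln(NT/\delta)$ and $\eta=\sqrt{\Lambda/(dTh)}$. Let $P$ be the law of a Markov chain $(\chi_t)$ on $\Pi$ that starts uniformly and, in each round, is resampled uniformly with probability $1/T$. For an array $f$, define
$$\phi_I(f)=\ln\mathbb E_P\exp\sum_{t\in I}f_t(\chi_t).$$
The benchmark $\eta^{-1}\phi_{[1,t]}(\eta\mu)$ is a soft maximum over switching sequences of policies.

**Algorithm 1.** Let $g_s=\ln(1+\eta\hat r_s)$ and $Y_t=\eta W_t-\phi_{[1,t]}(g)$, with $Y_0=0$. In round $t$:

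- If $Y_{t-1}>0$, *explore*: play $\pi_0$.
- Otherwise *earn*. If this is the $n$-th consecutive earning round, set
$$\alpha_t=\min\{1/(4d),\ 8\eta^2T/n\},\qquad \gamma_t=2d\max\{\eta,\alpha_t\}.$$
Let $q_t$ be the law of $\chi_t$ under $P$ reweighted by $\prod_{s=t-n+1}^{t-1}\big(1+\eta\hat r_s(\chi_s)+\alpha_sv_s(\chi_s)\big)$. Play $\pi_0$ with probability $\gamma_t$, and otherwise draw from $q_t$.

Exploring has two uses. It makes the estimates accurate, and it cannot gain much on the benchmark because $\pi_0\in\Pi$. While earning, the bonus ensures that a relevant policy is poorly estimated only if the learner pulls ahead, which ends the run.

**Theorem 3.** Suppose the problem has dimension $d$ and $T\ge64d\Lambda$. With probability at least $1-\delta$, Algorithm 1 satisfies the following.

(a) In any adaptive environment, its interval regret is $O(\sqrt{dTh\Lambda})$.

(b) In any oblivious environment, $|W_t-\eta^{-1}\phi_{[1,t]}(\eta\mu)|=O(\sqrt{dTh\Lambda})$ for all $t\le T$.

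The proof is in Appendix B. As an application, consider the nested linear bandits of Pacchiano et al., with dimensions $d_1<\dots<d_M$ and rates $\rho_1\ge\dots\ge\rho_M$. Let $\Pi$ consist of the actions and the $M$ designs, and let learner $i$ run Algorithm 1 on the first $d_i$ coordinates. The benchmark is nondecreasing in $\eta$. Against an oblivious adversary, well-specified learners $i<j$ therefore satisfy $W^j_t-W^i_t\le O(\sqrt{d_jTh\Lambda/\rho_j})$ without links.

### 4.2 Adaptive Adversaries

Here and in Appendix C there are $K$ arms, and $\tilde O$ hides polynomial factors in $K$ and $\ln(T/\delta)$. We take $\rho=1$. For $\rho<1$, apply the result to the rewards $b_tr_t$, at the cost of a factor $1/\rho$.

**Theorem 4.** For every $m\in[1,T^{1/4}]$ there are a learner and functions $\Psi_t$ with the following guarantees. In any adaptive environment, with probability at least $1-\delta$:

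- $|W_t-\Psi_t(\mu)|=\tilde O(\sqrt{mT})$ for all $t\le T$;
- the regret is $\tilde O(T/m^2)$;
- the interval regret is $\tilde O(T/m)$.

Taking $\delta=1/T$ gives fluctuation $\tilde O(\sqrt{mT})$, which matches Theorem 1(b). Taking $m=T^{1/4}$ gives regret $\tilde O(\sqrt T)$ and fluctuation $\tilde O(T^{5/8})$.

**A slow benchmark.** We use new parameters
$$\eta=m/T,\quad \sigma=\sqrt{mT},\quad \gamma=K\sigma/T,\quad c=1/(30Kh),\quad u=1+\ln(2K).$$
Under a new prior $P$, a path $\chi$ is a sequence of independent segments. Each segment uses a uniformly random arm. Its length is $j$ with probability $c/j$ for $j\le T$, and infinite otherwise. For an array $f\ge0$, define
$$Z_t(f)=\mathbb E_P\exp\Big(\eta\sum_{s\le t}f_s(\chi_s)\Big),\qquad \Phi_t(f)=\eta^{-1}\ln Z_t(f).$$
Let $q^f_t$ be the law of $\chi_t$ under $P$ reweighted by $\exp(\eta\sum_{s<t}f_s(\chi_s))$.

**Paying for its regret once.** The benchmark $\Phi$ is hard to manipulate, but its regret is of order $1/\eta$. We add a one-time correction. The *gain* of arm $a$ on $(s,s']$ is $f_{(s,s']}(a)-\Phi_{s'}(f)+\Phi_s(f)$. Let $U_t(f)\ge0$ be the largest gain of any arm on a subinterval of $[1,t]$, and set
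$$\Psi_t(f)=\Phi_t(f)+(1-1/m)\min\{U_t(f),\,u/\eta\}.$$

**Algorithm 2.** Let $\tau$ be the first round with $U_\tau(\hat r)\ge u/\eta$, or $T$ if there is none. Let $\kappa=\tilde O(\sigma)$ be the bound from Lemma 9. In round $t$:

1. Set $p_t=(1-\gamma)q^{\hat r}_t+\gamma/K$. Set $\varepsilon_t=1/m$ if $t\le\tau$, and $\varepsilon_t=1$ otherwise.
2. If $t\le\tau$ and $W_{t-1}<\Psi_{t-1}(\hat r)+\kappa$, this is an *earning* round. An instance of Algorithm 1 selects one of $K+1$ options: an arm, or a draw from $p_t$. In all other rounds, the selected option is a draw from $p_t$.
3. With probability $\varepsilon_t$, play $a_t\sim p_t$ and set $\hat r_t(a)=r_t\mathbf 1\{a=a_t\}/(\varepsilon_tp_t(a))$. Otherwise play the selected option and set $\hat r_t=0$.
4. In an earning round, report $r_t$ to Algorithm 1 as the reward of its option.

Before $\tau$, the paths that matter switch rarely, so sparse sampling suffices. After $\tau$, the correction has paid for following the slow benchmark at full rate. The proof is in Appendix C.

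## 5 Conclusions

Against adaptive adversaries, no bandit learner with regret $T^{1-\epsilon}$ has a cumulative reward that the table determines to within $\tilde O(\sqrt T)$. The difficulty that led to linking in Arbe is therefore shared by all base learners. Against oblivious adversaries, suitable well-specified learners avoid it.

Two questions remain open. The first is the exact exponent in $[7/12,5/8]$ at regret $\sqrt T$. The second is whether Corollary 2, which concerns confidence $1-1/T$, also holds at constant confidence.

## Appendix A: Lower Bound for Adaptive Environments

Fix an integer $\ell\le T$. Cut the rounds into $\lceil T/\ell\rceil\le2T/\ell$ blocks of length $\ell$, the last possibly shorter. Blocks are generated independently, and in the construction $t$ denotes the position within a block.

For an integer $k\ge1$, put
$$v_k(t)=\tfrac15\min\{1,t/k^2\}.$$
Let $(z_t)$ be a centered Gaussian process with independent increments and $\operatorname{Var}z_t=v_k(t)$. Let $y_t=z_t+\xi_t$, where the $\xi_t\sim\mathcal N(0,1-v_k(t))$ are independent. Arm 1 pays $\mathbf 1\{y_t>0\}$ and arm 2 pays $\mathbf 1\{y_t\le0\}$. With $\Gamma$ the standard normal distribution function, the table is
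$$\mu_t(1)=1-\mu_t(2)=\Gamma\big(z_t/\sqrt{1-v_k(t)}\big).$$

Let $\mathbb O_k$ be the oblivious environment in which $z$ and $\xi$ are independent. In $\mathbb O_1$, the table is constant on each block. Define
$$D_\ell=\mathbb E_{\mathbb O_1}\Big[\sum_{t\le T}\max_a\mu_t(a)-W_T\Big].$$

**Lemma 5.** Under (1), $D_\ell\ge T/10-8F\sqrt\ell$.

*Proof.* For $k\ge2$, define an environment $\mathbb B_k$ in which $z$ and $\xi$ each have the same law as in $\mathbb O_k$, but are correlated. Given $b$, the variable $z_1$ and the Gaussian pairs $(\xi_t,z_{t+1}-z_t)$ are mutually independent, and
$$\operatorname{Cov}(\xi_t,\,z_{t+1}-z_t)=b_t\big(v_{k-1}(t)-v_k(t)\big).$$

Such pairs exist. For $t\ge k^2$ the covariance is zero. For $t<k^2$ it lies between $0$ and $\frac15\big(1-\frac{(k-1)^2}{k^2}\big)\le\frac2{5k}$. The product of the two standard deviations is then at least $\sqrt{\frac45\cdot\frac1{5k^2}}=\frac2{5k}$.

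This is a legitimate adaptive environment with Bernoulli rewards. The noise $\xi_t$ is independent of $z_t$ and of the past, so the conditional means are given by the table above. If $b_t=1$, the action and observation reveal the sign of $y_t$. The adversary then draws $\xi_t$ given that sign and $z_t$, and draws the next increment given $\xi_t$. If $b_t=0$, it draws the increment independently.

The pair $(\mu,b)$ has the same law in $\mathbb B_k$ and $\mathbb O_k$, so $\mathbb E\Psi$ is the same in both. By (1),
$$\mathbb E_{\mathbb B_k}W_T\le\mathbb E_{\mathbb O_k}W_T+2F.$$

Given $b$, the vector $(y_t:b_t=1)$ in $\mathbb B_k$ is centered Gaussian with unit variances. For observed positions $s<t$ in the same block,
$$\operatorname{Cov}(y_s,y_t)=v_k(s)+\operatorname{Cov}(\xi_s,z_t)=v_{k-1}(s).$$
This is exactly its law in $\mathbb O_{k-1}$. The learner's run is determined by this vector, by $b$ and by its own randomness. Hence $\mathbb E_{\mathbb B_k}W_T=\mathbb E_{\mathbb O_{k-1}}W_T$.

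Summing over $k=2,\dots,n$ with $n=\lceil4\sqrt\ell\rceil$ gives
$$\mathbb E_{\mathbb O_1}W_T\le\mathbb E_{\mathbb O_n}\sum_t\max_a\mu_t(a)+8F\sqrt\ell.$$
By the Gaussian quadrant formula,
$$\mathbb E_{\mathbb O_k}\max_a\mu_t(a)=\mathbb P(z_ty_t>0)=\tfrac12+\tfrac1\pi\arcsin\sqrt{v_k(t)}.$$
This exceeds $0.647$ for $k=1$. It is below $0.536$ for $k=n$, because $v_n(t)\le1/80$. ∎

**Lemma 6.** Under (1) and the hypothesis of Theorem 1(a), $D_\ell\le4\pi F\sqrt B\,T/\ell$.

*Proof.* Fix a table drawn from $\mathbb O_1$. Go through the blocks from first to last. In a block with means $g\ge1-g$, raise the worse mean $\vartheta$ continuously from $1-g$ to $g$. At the end the arms agree everywhere, and $\mathbb EW_T$ equals the original value of $\sum_t\max_a\mu_t(a)$.

Consider an intermediate table, and let $n$ count the pulls of the worse arm in the current block. The arms agree in all earlier blocks. Making them agree in all later blocks does not affect $n$, and gives expected regret $(g-\vartheta)\mathbb En$. Hence $\mathbb En\le B/(g-\vartheta)$.

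The score of the observations with respect to $\vartheta$ is
$$\mathcal S=\sum b_t\,\frac{r_t-\vartheta}{\vartheta(1-\vartheta)},$$
where the sum runs over those pulls. Given $b$, it is a sum of martingale differences. Therefore $\mathbb E[\Psi\mathcal S]=0$ and $\mathbb E\mathcal S^2\le\mathbb En/(\vartheta(1-\vartheta))$. Since $\vartheta(1-\vartheta)\ge g(1-g)$, Cauchy–Schwarz gives
$$\frac{d}{d\vartheta}\mathbb EW_T=\mathbb E[(W_T-\Psi)\mathcal S]\le F\sqrt{\frac{B}{(g-\vartheta)\,g(1-g)}}.$$
Integrating, the block raises $\mathbb EW_T$ by at most $2F\sqrt{B/(g(1-g))}$.

Now average over the table. We have $g=\Gamma(|Z|/2)$ for a standard normal $Z$, so $g(1-g)\ge\Gamma(Z)(1-\Gamma(Z))$. As $\Gamma(Z)$ is uniform,
$$\mathbb E\big[(g(1-g))^{-1/2}\big]\le\int_0^1\frac{dx}{\sqrt{x(1-x)}}=\pi.$$
Summing over at most $2T/\ell$ blocks proves the lemma. ∎

*Proof of Theorem 1.* For (a), take $\ell=\lceil(T^2B)^{1/3}\rceil\le T$. The two lemmas give
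$$T/10\le(8\sqrt2+4\pi)FT^{1/3}B^{1/6}\le24FT^{1/3}B^{1/6}.$$
For (b), take $\ell=\lceil40L\rceil$. Then $D_\ell\le2LT/\ell\le T/20$, and Lemma 5 gives $F\ge T/(160\sqrt\ell)$. ∎

*Proof of Corollary 2.* The adversary can exchange the roles of the copies, so $\mathbb P(|W^1_T-W^2_T|>\theta)\le2/T$. As $|W^1_T-W^2_T|\le2T$, we get $\mathbb E(W^1_T-W^2_T)^2\le\theta^2+8T$.

Consider any Bernoulli environment that adapts only to copy 1. Condition on the coins $b$, the table and the run of copy 1. Copy 2 then faces independent Bernoulli rewards with the given means. So the conditional mean of $W^2_T$ is a function $\Psi(\mu,b)$ that does not depend on the environment. By Jensen's inequality, copy 1 satisfies (1) with $F^2=\theta^2+8T$. Apply Theorem 1(a) with $\rho=1/2$. ∎

## Appendix B: Analysis of Algorithm 1

We use the following standard fact in both remaining appendices. If $X_t$ is adapted and $|X_t|\le1$, then
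$$\exp\sum_{s\le t}\big(X_s-\mathbb E_sX_s-\mathbb E_sX_s^2\big)\quad\text{is a supermartingale.} \tag{2}$$

### B.1 Preliminaries

The condition on $T$ gives $\eta d\le1/8$, so $\eta|\hat r_t|\le1/2$ in every round. In earning rounds we also have $\gamma_t\le1/2$, $\alpha_tv_t\le1/2$, $\alpha_t\ge8\eta^2$ and $\langle q_t,v_t\rangle\le2d$. In exploring rounds, set $q_t=p_t$. A *run* is a maximal interval of rounds of the same type.

The chain is stationary, with transition probabilities in $[1/(NT),1]$. For adjacent intervals, its joint density with respect to the product of its marginals therefore lies in $[1/T,N]$. Each constant path has probability at least $1/(eN)$. Thus, for adjacent $I,J$ and any $\pi$,
$$|\phi_{I\cup J}(f)-\phi_I(f)-\phi_J(f)|\le\Lambda,\qquad \phi_I(f)\ge\sum_{t\in I}f_t(\pi)-\ln(eN). \tag{3}$$

In the oblivious case, fix the table. Let $S^n$ be $P$ reweighted by $\exp(\eta\sum_{t\le n}\mu_t(\chi_t))$, and let $\nu^n_t$ be its marginals. Let $\nu$ range over the $N$ constant sequences of point masses and, in the oblivious case, also over $\nu^1,\dots,\nu^T$.

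With probability $1-\delta$, the following hold for all $I$ and $\nu$:
$$\eta\Big|W_I-\sum_I\langle p_t,\mu_t\rangle\Big|=O(\Lambda),\qquad \eta\Big|\sum_I\langle q_t,\hat r_t-\mu_t\rangle\Big|=O(\Lambda), \tag{4}$$
$$\sum_I\langle\nu_t,\eta\mu_t-g_t\rangle\le2\eta^2\sum_I\langle\nu_t,v_t\rangle+O(\Lambda), \tag{5}$$
$$\phi_I(g)\le\phi_I(\eta\mu)+O(\Lambda)\qquad\text{(oblivious case only).} \tag{6}$$

Bound (4) follows from (2) and $\eta^2dT\le\Lambda$. For (5), the inequality $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$ gives $\mathbb E_te^{\eta\mu_t(\pi)-g_t(\pi)-2\eta^2v_t(\pi)}\le1$. Jensen's inequality extends this to averages under $\nu_t$. For (6), unbiasedness gives $\mathbb Ee^{\phi_I(g)}\le e^{\phi_I(\eta\mu)}$. Markov's inequality and a union bound complete each case. We work on this event.

**Lemma 7.** Let $I$ be an interval.

(i) If $I$ lies in an earning run, then $\phi_I(g+\alpha v/2)\le\eta W_I+O(\Lambda)$.

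(ii) In all cases, $|\eta W_I-\phi_I(g)|=O(\Lambda)$.

(iii) Suppose $I$ lies in a run $R$, and either $R$ is exploring or $\sum_I\alpha_t\langle\nu_t,v_t\rangle=O(\Lambda)$. Then $\eta^2\sum_I\langle\nu_t,v_t\rangle=O(\Lambda|R|/T)$.

*Proof.* (i) The bounds on $\eta\hat r_t$ and $\alpha_tv_t$ give $\ln(1+\eta\hat r_t+\alpha_tv_t)\ge g_t+\alpha_tv_t/2$. At the start of $I$ we have $q_t\ge1/(NT)$. Telescoping the normalizers therefore gives
$$\phi_I(g+\alpha v/2)\le\ln T+\sum_I\langle q_t,\eta\hat r_t+\alpha_tv_t\rangle.$$
Within a run, $d\sum\alpha_t\le8d\eta^2Th=8\Lambda$, and so $\eta\sum\gamma_t=O(\Lambda)$. Now apply (4).

(ii) One round changes $Y$ by at most $1/8+\ln2<1$. Every run thus starts from $|Y|\le1$.

During an earning run, $Y\le1$ by the rule of the algorithm, and $Y\ge-O(\Lambda)$ by (i) and (3). During an exploring run, $Y\ge-1$. On any part $J$ of that run $v_t\le d$, so (3)–(5) give
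$$\phi_J(g)\ge\eta\mu_J(\pi_0)-O(\Lambda)\ge\eta W_J-O(\Lambda).$$
Hence $Y\le O(\Lambda)$ there. So $|Y_t|=O(\Lambda)$ for all $t$, and (3) extends this to intervals.

(iii) If $R$ is exploring, or if $8\eta^2T/|R|\ge1/(4d)$, then $v_t\le2d$ throughout $R$ and the claim follows. Otherwise $\alpha_t\ge8\eta^2T/|R|$ throughout $R$, and the hypothesis gives the claim. ∎

### B.2 Proof of Theorem 3

(a) Fix $\pi$. By Lemma 7(ii), (3) and (5), there is an absolute constant $C$ such that for every interval $J$,
$$\eta(\mu_J(\pi)-W_J)\le2\eta^2\sum_Jv_t(\pi)+C\Lambda. \tag{7}$$

Cut the interval of interest into pieces at the ends of runs. Call a piece $I$ *won* if $\eta(W_I-\mu_I(\pi))\ge C\Lambda$. On an earning piece, Lemma 7(i), (3), (5) and $\alpha_t\ge8\eta^2$ give
$$\tfrac14\sum_I\alpha_tv_t(\pi)\le\eta(W_I-\mu_I(\pi))+O(\Lambda).$$
So Lemma 7(iii) applies to every piece that is not won, and $\eta^2\sum v_t(\pi)=O(\Lambda)$ over all such pieces together.

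Apply (7) to each maximal interval of pieces that are not won. The won pieces cancel all but one of the terms $C\Lambda$. The regret is therefore $O(\Lambda/\eta)=O(\sqrt{dTh\Lambda})$.

(b) Fix $n$ and put $\nu=\nu^n$. For $I\subseteq[1,n]$, apply the density bounds behind (3) at both ends of $I$. They show that the marginal of $S^n$ on $I$ has density at most
$$(NT)^2\exp\Big(\eta\sum_I\mu_t(\chi_t)-\phi_I(\eta\mu)\Big)$$
with respect to $P$. By Jensen's inequality, every array $f$ then satisfies
$$\phi_I(f)\ge\phi_I(\eta\mu)+\sum_I\langle\nu_t,f_t-\eta\mu_t\rangle-2\Lambda. \tag{8}$$

If $I$ lies in an earning run, Lemma 7(i), (ii) and (6) give $\phi_I(g+\alpha v/2)\le\phi_I(\eta\mu)+O(\Lambda)$. Combining this with (8) and (5) yields $\sum_I\alpha_t\langle\nu_t,v_t\rangle=O(\Lambda)$. Summing Lemma 7(iii) over runs, we get $\eta^2\sum_{t\le n}\langle\nu_t,v_t\rangle=O(\Lambda)$.

Now (8) and (5) on $[1,n]$ give $\phi_{[1,n]}(g)\ge\phi_{[1,n]}(\eta\mu)-O(\Lambda)$. The reverse inequality is (6), and Lemma 7(ii) completes the proof. ∎

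## Appendix C: Analysis of Algorithm 2

We have $\eta\sigma\le T^{-1/8}$. We may assume that $\gamma\le1/2$, and that each of the finitely many bounds $\tilde O(\sigma)$ below is at most $1/(2\eta)$. Otherwise $T=\tilde O(1)$ and the theorem is trivial. Paths extend to round $T+1$ and include their segment boundaries.

### C.1 Properties of the Prior

**Lemma 8.** Fix an array $f\ge0$, a round $t$ and an arm $a$, and write $q=q^f$. Let $S$ be $P$ reweighted by $\mathbf 1\{\chi_{t+1}=a\}\exp(\eta\sum_{s\le t}f_s(\chi_s))$.

(i) $\mathbb E_S\sum_{s\le t}1/q_s(\chi_s)=\tilde O(T)$.

Suppose also that $1\le t'\le t$ and $\eta U_{t'}(f)\le u+1$. Then:

(ii) The marginals on the first $t'$ rounds satisfy $\mathrm{KL}(S_{\le t'}\|P_{\le t'})=\tilde O(1)$.

(iii) If arm $a'$ and interval $I$ attain $U_{t'}(f)$, then $\sum_{s\in I}1/q_s(a')=\tilde O(T)$.

*Proof.* Let $Z$ be the normalizer of $S$. Let $\beta_s(a',j)$ be the expected weight of rounds $s,\dots,t+1$, given that round $s$ belongs to a segment on arm $a'$ that began $j$ rounds earlier. Let $\bar\beta_s$ be the average of $\beta_s(a',0)$ over $a'$.

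A segment is infinite with probability at least $1/2$. So a segment of age $j$ has remaining length $i$ with probability at most $2c/i$. It outlasts the horizon with at most twice the probability that a new segment does. Hence
$$\beta_s(a',j)\le2\beta_s(a',0). \tag{9}$$

(i) By (9), $\sum_{a'}S(\chi_s=a')/q_s(a')\le2K\bar\beta_sZ_{s-1}/Z$. For $s=1$ this bound equals $2K$.

For $s\ge2$, let $A_s$ be the length of the segment ending in round $s-1$, or $0$ if none ends there. A segment that has reached length $j$ ends with probability at least $c/j$. Therefore $\mathbb E_SA_s\ge c\,\bar\beta_sZ_{s-1}/Z$. Since $\sum_sA_s\le T$, the sum in (i) is at most $2K+2KT/c$.

(ii) Given the path through round $t'$, the expected future weight lies between $(c/T)\bar\beta_{t'+1}$ and $2K\bar\beta_{t'+1}$. Let $J$ count the segments that meet $[1,t']$. Each has gain at most $(u+1)/\eta$ there, and $e^{u+1}\le15K$. Thus
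$$\frac{dS_{\le t'}}{dP_{\le t'}}\le\frac{2KT}{c}\,(15K)^J.$$
Since $P(J\ge j)\le(30K)^{1-j}$, we get $S(J=j)\le(60K^2T/c)\,2^{-j}$. So $\mathbb E_SJ=\tilde O(1)$, and taking the expected logarithm of the density bound proves (ii).

(iii) Given any past, an infinite segment on arm $a'$ starts in round $s$ with probability at least $c/(2KT)$. These events are disjoint for different $s$, so
$$q_{s'}(a')\ge\frac c{2KT}\sum_{s\le s'}\exp\big(\eta\cdot\text{gain of }a'\text{ on }[s,s')\big). \tag{10}$$
By maximality, every prefix of $I$ has gain in $[0,U_{t'}]$. Every subinterval thus has gain at least $-U_{t'}$. In the $i$-th round of $I$, (10) gives $q(a')\ge ic/(30K^2T)$. Summing the reciprocals proves (iii). ∎

Two further bounds follow from (10) and from the constant paths, respectively:
$$U_T(f)=\tilde O(1/\eta),\qquad f_{[1,t]}(a)-\Phi_t(f)\le(u-1)/\eta. \tag{11}$$

### C.2 Estimating the Benchmark

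Write $G_I=\sum_{t\in I}\langle p_t,\mu_t\rangle$, $G_t=G_{[1,t]}$ and $\hat q=q^{\hat r}$.

**Lemma 9.** There is a deterministic $\kappa=\tilde O(\sigma)$ such that, however the options in step 2 are chosen, with probability $1-\delta/3$ and for all $t$,
$$|\Psi_t(\hat r)-\Psi_t(\mu)|\le\kappa,\qquad |G_t-\Phi_t(\mu)|\le\kappa,\qquad |U_{t\wedge\tau}(\hat r)-U_{t\wedge\tau}(\mu)|\le\kappa.$$

*Proof.* **Concentration.** We have $\hat r_s\le\sigma$ for $s\le\tau$, and $\hat r_s\le\sigma/m$ afterwards. Also $\mathbb E_s\hat r_s(a)^2\le2/(\varepsilon_s\hat q_s(a))$. For each fixed path, apply (2) to the sequences
$$\pm\mathbf 1\{s\le\tau\}\,\hat r_s(\chi_s)/\sigma\qquad\text{and}\qquad \pm\mathbf 1\{s>\tau\}\,m\hat r_s(\chi_s)/\sigma.$$
Average these supermartingales over $P$, then use Ville's inequality and the Donsker–Varadhan inequality. With high probability, for all $t$ and all laws $S$ on paths,
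$$\Big|\mathbb E_S\sum_{s\le t}(\hat r_s-\mu_s)(\chi_s)\Big|\le\frac{2\sigma}T\,\mathbb E_S\sum_{s\le t}\frac1{\hat q_s(\chi_s)}+\sigma\,\mathrm{KL}(S_{\le t\wedge\tau}\|P_{\le t\wedge\tau})+\frac\sigma m\mathrm{KL}(S\|P)+\tilde O(\sigma). \tag{12}$$
Likewise, a union bound gives, for all arms $a$ and intervals $I\subseteq[1,\tau]$,
$$\Big|\sum_I(\hat r_s-\mu_s)(a)\Big|\le\frac{2\sigma}T\sum_I\frac1{\hat q_s(a)}+\tilde O(\sigma). \tag{13}$$

The increment of $\Phi_s(\hat r)$ lies between $\langle\hat q_s,\hat r_s\rangle$ and $\langle\hat q_s,\hat r_s+\eta\hat r_s^2\rangle\le4/\varepsilon_s$. Its conditional second moment is at most $16m$. Its conditional mean is within $\gamma+2K\eta m$ of $\langle p_s,\mu_s\rangle$, and $T(\gamma+2K\eta m)\le3K\sigma$. Applying (2) to these increments divided by $\sigma$ gives
$$|\Phi_t(\hat r)-G_t|=\tilde O(\sigma)\quad\text{for all }t. \tag{14}$$

**Induction.** On this event we prove two claims by induction on $t$:

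1. $\big|\ln\big(Z_t(\hat r)\hat q_{t+1}(a)\big)-\ln\big(Z_t(\mu)q^\mu_{t+1}(a)\big)\big|\le\eta\,\tilde O(\sigma)$ for every arm $a$.
2. If $t\le\tau$, then $|U_t(\hat r)-U_t(\mu)|\le\tilde O(\sigma)$.

The inductive step uses only that these errors are at most $1/2$ and $1/(2\eta)$ at earlier times, so the hidden factors do not grow with $t$.

Assume the claims before round $t$. Claim 1 gives $q^\mu_s\le e\hat q_s$ for all $s\le t$. Put $t'=t\wedge\tau$. We have $\eta U_{t'-1}(\hat r)<u$, and so $\eta U_{t'-1}(\mu)\le u+1/2$. One round raises $U(f)$ by at most the largest entry of $f$ in that round. Hence $\eta U_{t'}\le u+1$ for both arrays.

Let $S$ and $\hat S$ be the laws of Lemma 8 for $\mu$ and $\hat r$. Let $X$ and $\hat X$ be the means of $\sum_{s\le t}(\hat r_s-\mu_s)(\chi_s)$ under them. By Jensen's inequality, the difference of logarithms in claim 1 lies in $[\eta X,\eta\hat X]$.

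Both normalizers are at least $1/K$, and $\eta T=m$. Therefore
$$\mathrm{KL}(S\|P)\le m+\ln K,\qquad \mathrm{KL}(\hat S\|P)\le m+\eta\hat X+\ln K.$$
Insert these bounds, Lemma 8(i), (ii) and $q^\mu_s\le e\hat q_s$ into (12). This gives $|X|\le\tilde O(\sigma)$ and $|\hat X|\le\tilde O(\sigma)+(\sigma/T)|\hat X|$. Since $\sigma/T\le1/2$, claim 1 follows.

Summing claim 1 over arms gives $|\Phi_s(\hat r)-\Phi_s(\mu)|=\tilde O(\sigma)$ for $s\le t$. For claim 2, take the arm and interval that attain $U_t$ for either array. By Lemma 8(iii) and (13), their gain under the other array differs by $\tilde O(\sigma)$. This completes the induction.

After $\tau$, the quantity $\min\{U_t,u/\eta\}$ is within $\tilde O(\sigma)$ of $u/\eta$ for both arrays. Together with the two claims and (14), this proves the lemma. ∎

### C.3 Proof of Theorem 4

Write $\Psi_t=\Psi_t(\mu)$ and $H_t=\Psi_t-\Phi_t(\mu)$. Then $H_t$ is nondecreasing, and $|\Psi_t-G_t-H_t|\le\kappa$ by Lemma 9. Put $\Delta_I(a)=\mu_I(a)-G_I$.

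For the instance of Algorithm 1, option $a$ has mean $(1-1/m)\mu_t(a)+\langle p_t,\mu_t\rangle/m$. The remaining option has mean $\langle p_t,\mu_t\rangle$. By Theorem 3(a), with probability $1-\delta/3$, every interval $I$ of earning rounds satisfies
$$W_I-G_I\ge(1-1/m)\max\{0,\max_a\Delta_I(a)\}-\tilde O(\sqrt T). \tag{15}$$
By Azuma's inequality, with probability $1-\delta/3$, every interval of non-earning rounds satisfies
$$|W_I-G_I|=\tilde O(\sqrt T). \tag{16}$$

**Upper deviation.** Let $s\le t$ be the last earning round. It exists because round 1 is earning. Then $W_s\le\Psi_{s-1}+2\kappa+1$. By (16) and the monotonicity of $H$, we get $W_t\le\Psi_t+\tilde O(\sigma)$.

**Lower deviation.** Suppose $t\le\tau$. Let $s\le t$ be the last non-earning round, or $0$ if there is none. One round raises $\Psi$ by at most $2$, so the rule in step 2 gives $W_s\ge\Psi_s-2$.

Let $I=(s,t]$. The increase $U_t(\mu)-U_s(\mu)$ is at most the gain of some arm $a$ on some subinterval $J\subseteq I$. That gain is at most $\Delta_J(a)+2\kappa$. Applying (15) to $J$ and to the two remaining parts of $I$ gives
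$$W_I-G_I\ge H_t-H_s-\tilde O(\sigma).$$
Hence $W_t\ge\Psi_t-\tilde O(\sigma)$. For $t>\tau$ we have $H_t-H_\tau\le\kappa$, so (16) preserves this bound.

**Regret.** By (11) and the definition of $U$, every $s$ and $a$ satisfy $\mu_{[1,s]}(a)-\Phi_s(\mu)\le\min\{U_s(\mu),u/\eta\}$. Therefore
$$\mu_{[1,s]}(a)-\Psi_s\le u/(m\eta).$$
For $t\le\tau$, take $s$ and $I$ as in the lower deviation. The regret through round $s$ is at most $u/(m\eta)+2$. By (15) and (11),
$$\mu_I(a)-W_I\le\Delta_I(a)/m+\tilde O(\sqrt T)\le\tilde O\big(1/(m\eta)+\sqrt T\big).$$
Since $1/(m\eta)=T/m^2\ge\sqrt T$, the regret is $\tilde O(T/m^2)$.

For $t>\tau$ we have $H_t\ge(1-1/m)u/\eta-\kappa$. Then (11) and the lower deviation give
$$\mu_{[1,t]}(a)-W_t\le\frac u{m\eta}-\frac1\eta+\tilde O(\sigma)\le\frac u{m\eta}.$$

**Interval regret.** On any interval $I$, the benchmark $\Psi$ increases at least as much as $\Phi(\mu)$. By (11), that increase is at least $\mu_I(a)-\tilde O(1/\eta)$ for every $a$. The two deviation bounds then give interval regret $\tilde O(1/\eta+\sigma)=\tilde O(T/m)$. ∎
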